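# STAMP: Near-critical-path latency with constant spare capacity for preemptive microservices with bounded call graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Microservice resource management; Service-Level Agreement; Tail latency; Fork–join networks; Many-server queues

## Abstract

How many pods does a microservice application need beyond its offered load? We answer this question in a slotted model with Poisson arrivals, preemptive pods and short time slices. Each request is an independent random call graph of bounded size, with call durations bounded above and below. Forks, joins, repeated visits, shared services and dependence within a request are otherwise arbitrary.

We present STAMP, a local, work-conserving scheduler that needs no advance knowledge of a request. Give each service $s$ pods more than the larger of its offered load and a threshold of order $s^2$. A request's latency then exceeds its own critical path by $O(Hb\Lambda/s)$ on average, with an exponential tail. Here $H$ bounds the depth, $b$ bounds a request's work at one service, and $\Lambda$ is logarithmic in the size and load imbalance of the application. The bound does not depend on the arrival rate. On an explicit family of applications at high arrival rates, no non-clairvoyant scheduler improves it by more than a universal constant. Consequently, mean and tail SLAs that hold with a margin under unlimited resources can be met with a number of pods within an additive constant of the optimum, at every scale.

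## 1. Introduction

### 1.1. Motivation

Guo, Cao, He, Liu and Shi [1] study how to minimize the number of pods under two Service-Level Agreements (SLAs): one on system-wide latency, and one on the tail latency of priority requests. Their measurements show that latency falls as pods are added and then reaches a floor. Their algorithm, POBO, treats this curve as a black box and pays for learning it with SLA violations.

The floor is the latency with unlimited pods, which is the critical path of the request. The question behind the black box is how fast the curve can approach that floor. A fixed utilization target keeps spare capacity proportional to the load, and square-root staffing keeps spare capacity proportional to its square root. We ask whether a constant suffices for a whole application. There are three obstacles.

First, services are shared by requests that follow different routes. In such networks, first-come first-served (FCFS) scheduling can be unstable even when no service is overloaded [2].

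Second, calls fork and join, and their durations are dependent. The input to a service depends on congestion elsewhere, so single-queue results do not apply.

Third, with offered load $R$, the demand for pods fluctuates on the scale $\sqrt R$, far above a constant margin. A scheduler that wastes a fixed fraction of these fluctuations is unstable.

### 1.2. Related work

**Microservice resource management.** POBO [1], building on [3], gives $O(\gamma_T\sqrt T)$ bounds on regret and cumulative tail violation over $T$ periods, where $\gamma_T$ is the information gain of a kernel. Erms [4] and Ursa [5] compose profiled per-service latency models. These methods estimate the latency–resource curve of a given system. We bound the curve that a scheduler can attain.

**Many-server queues and networks.** Square-root and constant spare capacity correspond to the Halfin–Whitt [6] and nondegenerate slowdown [7] regimes. For one FCFS queue with i.i.d. service times, Li and Goldberg [8] and Hong [9] bound the mean queue length by $O(1/(1-\rho))$ at utilization $\rho$, uniformly in the number of servers. At high utilization this is a wait of order $1/s$ with $s$ spare servers. These are the closest results. They need neither preemption nor bounded durations, but they concern one station.

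The network bounds of [10,11] concern single-server stations with Markov routing and no joins. Lu and Pang [12] obtain Halfin–Whitt limits for one many-server fork–join stage, and [13] studies throughput-optimal control of service DAGs. We know of no earlier latency bound for general call graphs that is uniform in the arrival rate at constant spare capacity.

**Scheduling by time stamps.** STAMP combines known scheduling ideas. Carrying lateness across hops appears in FIFO+ [14]. Per-hop increments appear in coordinated earliest-deadline-first scheduling [15] and in the growing-rank protocol [16]. Advancing a priority with received service is a form of least-laxity-first scheduling [17]. Our proof also borrows delay sequences from packet routing [16] and bounded-lag synchronization from parallel simulation [18]. Its new ingredient is a comparison schedule whose wasted capacity is $O(s)$ per slot on average while it catches up, however many pods there are.

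### 1.3. Main contribution

Under the model of Section 2 and the assumptions of Section 4, we obtain the following.

- **Algorithm Design:** STAMP passes one integer with each call. Every service schedules from its own queue and never idles a pod while a call waits.
- **Latency Bound:** The excess over the critical path is $O(Hb\Lambda/s)$, with an exponential tail, for every request and every arrival rate (Theorem 1).
- **Matching Lower Bound:** The depth, the logarithm and the factor $b/s$ are simultaneously necessary in the worst case for non-clairvoyant schedulers (Theorem 2).
- **Safe Resource Management:** Estimating one mean per service from traces suffices to meet both SLAs in every period with high probability. Apart from estimation error, the excess number of pods is bounded independently of the load (Theorem 3).

Section 2 gives the model and Section 3 the scheduler. Section 4 states the results and derives the upper bounds from three lemmas. The appendices prove the lemmas and the lower bound.

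## 2. Microservice resource management: a call-graph model

Time is divided into slots $1,2,\dots$. There are $d$ services, and service $i$ has $k_i$ identical pods.

**Requests.** A request is a finite directed acyclic graph of *calls*. Call $c$ belongs to one service and has an integer duration $S_c$. A call without parents is *ready* in the slot in which its request arrives. Any other call is ready in the slot after its last parent finishes.

The numbers of arrivals in different slots are independent Poisson variables with mean $\lambda$. Requests are i.i.d. The graph, services and durations within one request may have any joint law. A request may also carry a type.

**Pods.** In each slot, service $i$ gives one unit of service to each of at most $k_i$ ready calls. A call may be interrupted and resumed on any pod of its service at no cost. The system starts empty.

**Latency.** The latency $\mathrm{Lat}$ of a request counts the slots from its arrival through its last unit of service. Its *critical path* $L$ is the largest total duration along a directed path. Every scheduler has $\mathrm{Lat}\ge L$, and unlimited pods allow equality.

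**Load.** Let $u_i>0$ be the mean total duration of a request's calls to service $i$. The offered load is $R_i=\lambda u_i$. We write $\chi=\max_i u_i/\min_i u_i$.

A scheduler is *non-clairvoyant* if it learns of a call only when the call becomes ready, and learns its duration only when it finishes. Such a scheduler may be randomized and centralized, may idle, and may know the request distribution.

## 3. System and algorithm design

STAMP has one integer parameter $\theta\ge1$. Ties are broken by a fixed order on calls, such as their trace identifiers.

> **STAMP Scheduler**
>
> - **Arrival:** a call without parents receives the stamp $a_c$ equal to its request's arrival slot.
> - **Propagation:** any other call receives, when it becomes ready, the stamp
> $$a_c=\theta+\max_{p\text{ parent of }c}(a_p+S_p).$$
> - **Decision:** the current stamp of a call is $a_c$ plus the service it has received. In each slot, service $i$ runs the $k_i$ ready calls with the smallest current stamps, or all of them if there are fewer.

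We view call $c$ as a chain of *units* with stamps $a_c,\dots,e_c$, where $e_c=a_c+S_c-1$. A unit's stamp is the slot in which it would run with unlimited pods and a pause of $\theta$ at every hop. Stamps therefore do not depend on congestion.

The pause is never enforced. It acts through priorities, and lets services drift up to $\theta$ stamps apart without starving one another. Advancing stamps with service spreads a temporary shortage of pods over all running calls.

## 4. Theoretical analysis

Throughout, $C,C_1,C_2,c_0,c_1$ are positive universal constants, and $C$ may change from line to line. Fix an integer $s\ge1$.

**Assumption 1.** Every request has at most $n$ calls, and at most $H\le n$ calls on any directed path. Every call lasts at least $m$ slots. The calls of one request to one service last at most $b$ slots in total. Both $m$ and $b$ are integers.

**Assumption 2.** The time slice is short: $m\ge2s$.

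Define
$$\Lambda=\ln(2dn\chi),\qquad A=2^{13}n^2(b/m)^3 .$$
Neither depends on $\lambda$ or on the length of a slot.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*
$$k_i\ge s+\max\{R_i,As^2\}\ \text{ for all } i,\qquad \theta\ge C_1\,b\Lambda/s. \tag{1}$$
*Then under STAMP every request satisfies, conditionally on its arrival slot, type and call graph (including durations),*
$$\mathbb P\big(\mathrm{Lat}>L+H\theta+x\big)\le\exp\Big(-\frac{sx}{16b}\Big)\qquad\text{for all }x\ge0. \tag{2}$$
*In particular, the smallest admissible $\theta$ gives $\mathbb E[\mathrm{Lat}-L]\le CHb\Lambda/s$. The bounds remain true if any of the other requests are deleted.*

Conditioning on a request has its usual Palm meaning: that request is added to the Poisson stream.

**Remark 1.** Once $R_i\ge As^2$, service $i$ needs only $s$ spare pods, so its utilization may tend to one as $\lambda$ grows. The last sentence of the theorem covers time-varying rates and request mixes that stay below a stationary Poisson envelope.

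For the lower bound, consider the following *layered application*. It has $H$ stages, each with its own services $0,1,\dots,D$. In each stage a request calls service $0$, and calls each other service independently with probability $1/2$. All calls last $b$ slots. Every call of a stage is a parent of every call of the next stage.

**Theorem 2.** *Fix integers $H,b,s\ge1$ and $D\ge2$. For all sufficiently large $\lambda$, if the layered application has $k_i\le R_i+s$ for all $i$, then every non-clairvoyant scheduler satisfies*
$$\limsup_{T\to\infty}\frac1{\lambda T}\,\mathbb E\sum_{\text{requests arriving by slot }T}(\mathrm{Lat}-L)\ \ge\ c_0\,\frac{Hb\ln D}{s}.$$

**Remark 2.** This application has $d=n=H(D+1)$, $m=b$ and $\chi=2$. If $D\ge H$, then $\Lambda=\Theta(\ln D)=\Theta(\ln d)$. For $b\ge2s$ and large integer loads, the best mean excess latency with $s$ spare pods per service is therefore $\Theta(Hb\ln d/s)$, and STAMP attains it.

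We now return to the problem of [1]. The SLAs require mean latency at most $\bar L$, and P90 latency at most $\bar L_c$ for each priority type $c\in\mathcal C_p$.

**Assumption 3.** There are $\delta,\eta>0$ such that $\mathbb EL\le\bar L-\delta$ and $\mathbb P(L>\bar L_c-\delta\mid c)\le0.1-\eta$ for all $c\in\mathcal C_p$.

As in [1], periods do not interact. Period $t$ is a fresh run of the system with a known arrival rate $\lambda_t$. Before it, the manager has a deterministic number $N_t$ of independent request traces, with mean work $\bar u_{t,i}$ at service $i$. It knows the parameters of Assumptions 1 and 3 and an upper bound on $\chi$, which it uses in $\Lambda$. For $\zeta\in(0,1)$, it sets
$$s=\Big\lceil \frac{C_2b}{\delta}\Big(H\Lambda+\ln\frac1\eta\Big)\Big\rceil,\qquad \varepsilon_t=\sqrt{\frac{\ln(4dt^2/\zeta)}{2N_t}},\qquad \hat u_{t,i}=\min\{b,\ \bar u_{t,i}+b\varepsilon_t\},$$
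with $\hat u_{t,i}=b$ if $N_t=0$. It runs STAMP with the smallest admissible $\theta$ and
$$k_{t,i}=s+\lceil\max\{\lambda_t\hat u_{t,i},As^2\}\rceil .$$

**Theorem 3.** *Under Assumptions 1–3 with this $s$, the following holds with probability at least $1-\zeta$. The configuration of every period satisfies both SLAs, and*
$$\sum_i k_{t,i}\le \mathrm{OPT}_t+d(s+As^2+1)+d\lambda_tb\min\{1,2\varepsilon_t\}.$$
*Here $\mathrm{OPT}_t$ is the least number of pods with which any scheduler has finite long-run mean latency at rate $\lambda_t$.*

**Remark 3.** On this event the cumulative tail violation of [1] is zero, and no safe configuration is needed in advance. The additive term is bounded in $\lambda_t$ but does not vanish with $t$. Theorem 3 is thus not a sublinear-regret statement.

### 4.1. A key property

We first pad the system. For the analysis, redefine $k_i=s+\lceil\max\{R_i,As^2\}\rceil$. The real system has at least this many pods. Then
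$$k_{\min}\ge As^2,\qquad k_{\max}/k_{\min}\le2\chi. \tag{3}$$
Add independent Poisson streams of dummy one-call requests of duration $b$, so that the load becomes exactly $R_i=k_i-s$. Extend all streams to slots $t\le0$ by further dummy requests. The real requests are an arbitrary subset of the padded requests arriving in slots $t\ge1$.

Set
$$z=\lfloor m/(2s)\rfloor,\qquad h=\lceil m/2\rceil,\qquad y=z\lceil b/h\rceil .$$
By Assumption 2, and for $C_1$ large enough,
$$z\ge \frac m{4s},\qquad h+z\le m,\qquad y\le\frac{3b}{2s},\qquad \theta\ge3y+4. \tag{4}$$

Let $N_i(v)$ count the padded calls to service $i$ with $a_c\le v\le e_c$. Let $M_i(v)$ count those with $v-z\le e_c\le v-1$. Define
$$\omega_i(v)=\big(k_i-N_i(v)-M_i(v)\big)^+,$$
$$\xi_i(v)=\frac{N_i(v)+\omega_i(v)-k_i}{k_i}=\frac{\max\{N_i(v)-k_i,\,-M_i(v)\}}{k_i},$$
and $\xi_i(I)=\sum_{v\in I}\xi_i(v)$. The term $\omega_i(v)$ will bound wasted capacity, and $\xi_i(v)$ the time lost by service $i$ at stamp $v$.

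A *delay sequence ending at $v$* consists of $J\ge1$ services $i_1,\dots,i_J$ and integers
$$v+\theta=l_0>r_1\ge l_1>r_2\ge l_2>\dots>r_J\ge l_J\ge0,$$
whose gaps $g_j=l_{j-1}-r_j$ are all at least $\theta/2$. There are finitely many such sequences. Define
$$\Xi(v)=\max\ \sum_{j=1}^J\Big[\xi_{i_j}\big((l_j,r_j]\big)-\frac{g_j}2\Big],$$
where the maximum is over all of them.

**Lemma 1 (A Key Property).** *For every $v\ge1$ and every realization, STAMP runs each real unit with stamp at most $v$ by slot $v+\theta+\Xi(v)^+$.*

The right side depends only on the requests, not on any queue. Delay can pass from one service to another, but each transfer is charged a gap.

### 4.2. Latency bound

Let $\ell=\lfloor k_{\min}b/(ns^2)\rfloor$ and $\beta=s/(16b)$.

**Lemma 2.** *For every $i$ and $v$, $\mathbb E\xi_i(v)\le-s/(2k_i)$. For every interval $K$ of $\ell$ integers, $\mathbb E\max_{I\subseteq K}\xi_i(I)\le Cb/s$, where $I$ ranges over subintervals, including the empty one.*

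**Lemma 3.** *For every $v\ge1$, $\mathbb E e^{\beta\Xi(v)}\le1/3$. Adding one request changes $\Xi(v)$ by at most $1/\beta$.*

**Proof of Theorem 1.** Let the request arrive in slot $\alpha$. Its largest stamp $v$ is at most $\alpha+L-1+(H-1)\theta$. Lemma 1 gives $\mathrm{Lat}\le L+H\theta+\Xi(v)^+$, whichever other requests are real. With this request added to the stream, Lemma 3 gives $\mathbb Ee^{\beta\Xi(v)}\le e/3<1$. Markov's inequality gives (2), and integration gives the mean bound. ∎

### 4.3. SLA and resource bounds

**Proof of Theorem 3.** By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$,
$$u_i\le\hat u_{t,i}\le u_i+b\min\{1,2\varepsilon_t\}\quad\text{for all }t,i.$$
On this event (1) holds in every period. For $C_2$ large enough, $H\theta+(16b/s)\ln(1/\eta)\le\delta$. Since $\eta\le0.1$, Theorem 1 gives $\mathbb E[\mathrm{Lat}-L]\le\delta$ and $\mathbb P(\mathrm{Lat}>L+\delta\mid c)\le\eta$. Assumption 3 then yields both SLAs.

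It remains to show that $\mathrm{OPT}_t\ge\lambda_t\sum_iu_i$. Suppose $k_i<\lambda_tu_i$, and choose $\epsilon>0$ with $(1+\epsilon)k_i<\lambda_tu_i$. The requests arriving by slot $T$ leave expected work $\Omega(T)$ for service $i$ at slot $(1+\epsilon)T$. Each holds at most $b$ of it, so in expectation $\Omega(T)$ of them have latency at least $\epsilon T$. The mean latency diverges. ∎

## 5. Conclusion

For bounded call graphs on preemptive pods, a load-independent number of spare pods brings latency within a prescribed margin of the critical path, provided the time slice is short enough. The worst-case rate of approach is determined up to a universal constant.

The results have limits. They assume free preemption within a service and bounded work per request. The constants are not optimized, and no experiments are reported. Whether a local non-preemptive rule attains the same bound remains open.

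## Appendix A. Proof of the key property

### A.1. A reference schedule

We schedule all padded requests, regarding units with stamp at most $0$ as already run. The *head* of an unfinished call is its first unit not yet run. This includes calls that are not ready or have not arrived. Heads are ordered by stamp, with ties broken as in STAMP.

Put $\tau_i(0)=0$. At the start of slot $t\ge1$, define:

- $\mu(t)$, the minimum of $t$ and the stamps of all units not yet run;
- the *gate* $\pi(t)=\min\{t,\mu(t)+\theta\}$;
- the *speed limit* $\sigma_i(t)=z+\min_{1\le\Delta\le\min(h,t)}[\tau_i(t-\Delta)+\Delta]$;
- $\kappa_i(t)$, the stamp of the $k_i$-th head at service $i$;
- the *frontier* $\tau_i(t)=\min\{\pi(t),\sigma_i(t),\kappa_i(t)\}$.

Service $i$ runs those of its first $k_i$ heads whose stamps are at most $\tau_i(t)$.

This schedule is feasible. A unit that runs has stamp at most $t$, so its request has arrived. Its stamp is at most $\mu(t)+\theta$, so all units of its parents have stamps below $\mu(t)$ and have been run.

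We record three facts about a fixed service, omitting its index.

**(F1)** *We have $\sigma(t)>\tau(t-1)$, and $\tau$ is nondecreasing. Hence every unit run by slot $t$ has stamp at most $\tau(t)$.*

The term $\Delta=1$ in $\sigma(t)$ clearly exceeds $\tau(t-1)$. For $\Delta\ge2$, use $\tau(t-1)\le\sigma(t-1)\le z+\tau(t-\Delta)+\Delta-1$. Both $\pi$ and $\kappa$ are positive and nondecreasing, so $\tau(t)\ge\tau(t-1)$.

**(F2)** *Every unit not run by the end of slot $t$ has stamp at least $\tau(t)-y$.*

A head with stamp below the frontier is always run. Take a call unfinished after slot $t$. Let $t_1\le t$ be the last slot in which it did not run, or $0$ if there is none. Its head after slot $t_1$ had stamp at least $\tau(t_1)$. It then ran for $t-t_1<b$ consecutive slots, so its head now has stamp at least $\tau(t_1)+t-t_1$. Iterating the speed limit gives $\tau(t)\le\tau(t_1)+t-t_1+z\lceil b/h\rceil$.

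Call a slot *full* if $k$ units run. In any other slot, fewer than $k$ heads have stamp at most $\tau(t)$, and all of them run. Such a slot is *gated* if $\tau(t)=\pi(t)$. Otherwise it is *throttled*, and $\tau(t)=\sigma(t)$. Slot $0$ counts as gated.

**(F3)** *In a throttled slot with $\tau(t)=v$, at most $\omega(v)$ pods idle.*

Write $v=\tau(t-\Delta)+\Delta+z$ with $\Delta\le h$. By (F1), no unit with stamp $v$ has run before slot $t$. So each call counted by $N(v)$ has a head with stamp at most $v$.

A call counted by $M(v)$ has $a_c\le v-m\le\tau(t-\Delta)$, by (4). After slot $t-\Delta$ it had run no unit beyond stamp $\tau(t-\Delta)$. After slot $t-1$ it has therefore run none beyond $\tau(t-\Delta)+\Delta-1=v-z-1$. Since $v-z\le e_c<v$, it is unfinished and its head has stamp below $v$.

Thus at least $N(v)+M(v)$ calls run.

### A.2. Progress between gated slots

Let $t_0\le t$ be the last gated slot of service $i$ up to $t$. Put $l=\tau_i(t_0)$ and $r=\tau_i(t)$. We count the $k_i(t-t_0)$ pod-slots in $(t_0,t]$.

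- Units with stamp at most $l$ that remain after slot $t_0$ belong to fewer than $k_i$ calls. By (F2), there are at most $k_i(y+1)$ of them.
- Every other unit that runs has its stamp in $(l,r]$. There are $\sum_{v\in(l,r]}N_i(v)$ units with such stamps.
- Pods idle only in throttled slots. By (F1), these slots have distinct frontiers in $(l,r]$. By (F3), they waste at most $\sum_{v\in(l,r]}\omega_i(v)$ pod-slots.

Dividing by $k_i$ gives
$$t-t_0\le y+1+(r-l)+\xi_i\big((l,r]\big). \tag{A.1}$$

### A.3. Constructing a delay sequence

Suppose a unit with stamp at most $v$ has not run before slot $t^{(0)}>v$. With $l_0=v+\theta$, the following holds for $j=1$:
$$\mu(t^{(j-1)})<t^{(j-1)},\qquad \mu(t^{(j-1)})+\theta\le l_{j-1}. \tag{A.2}$$

Given (A.2), some service $i_j$ holds an unrun unit with stamp $\mu(t^{(j-1)})$. Let $t^{(j)}$ be its last gated slot before $t^{(j-1)}$, and set
$$r_j=\tau_{i_j}(t^{(j-1)}-1),\qquad l_j=\tau_{i_j}(t^{(j)}).$$
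By (F2), $r_j\le\mu(t^{(j-1)})+y$, so $g_j\ge\theta-y$. By (4), $g_j\ge\theta/2$ and $y+2\le g_j/2$. By (A.1),
$$t^{(j-1)}-t^{(j)}\le y+2+(r_j-l_j)+\xi_{i_j}\big((l_j,r_j]\big)\le (l_{j-1}-l_j)+\xi_{i_j}\big((l_j,r_j]\big)-\frac{g_j}2 .$$

If $l_j=t^{(j)}$, stop and put $J=j$. Otherwise $l_j=\mu(t^{(j)})+\theta<t^{(j)}$, so (A.2) holds for $j+1$. The slots $t^{(j)}$ strictly decrease, and the construction stops at slot $0$ at the latest. Summing over $j$ gives $t^{(0)}\le v+\theta+\Xi(v)$. The reference schedule therefore meets the deadline in Lemma 1.

### A.4. STAMP is never later

We show by induction on $t$ that a real unit run by the reference schedule in slot $t$ is run by STAMP by slot $t$.

Suppose STAMP has not run it earlier. By induction its predecessors have run, so it is the head of a ready call. Consider any ready call of the same service with higher priority under STAMP. By induction, its head under STAMP was not run by the reference schedule before slot $t$. So its reference head also precedes our unit. At most $k_i-1$ reference heads do so, and hence STAMP runs our unit in slot $t$. ∎

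## Appendix B. Proof of Lemma 2

A point $x$ of the padded Poisson process is a call graph with an arrival slot. Write $\int\cdot\,dx$ for integration against its intensity. Let $w_i(x;I)$ be the contribution of $x$ to $\sum_{v\in I}(N_i(v)+M_i(v))$. A call contributes $S_c+z\le2S_c$ in total, so
$$w_i(x;\mathbb Z)\le2b,\qquad \sum_iw_i(x;\mathbb Z)\le2nb,\qquad \int w_i(x;I)\,dx\le2R_i|I|. \tag{B.1}$$
Adding $x$ changes $\xi_i(I)$ by at most $w_i(x;I)/k_i$.

**The mean.** Omit the index $i$. By stationarity, $\mathbb EN(v)=R=k-s$. Calls arrive at rate at least $R/b$, so $\mathbb EM(v)\ge zR/b\ge Rm/(4bs)$. Since $R\ge As^2$, the variable $Z=N(v)+M(v)$ satisfies
$$\mathbb EZ-k\ge a_0:=\frac{Rm}{8bs}.$$

One request contributes at most $n$ to $Z$, so $\int w(x;\{v\})^2dx\le2nR$. The Poisson Laplace formula and the inequality $e^{-u}-1+u\le u^2/2$ for $u\ge0$ give $\mathbb P(Z\le\mathbb EZ-a)\le e^{-a^2/(4nR)}$. Therefore
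$$\mathbb E\omega(v)\le\int_{a_0}^\infty e^{-a^2/(4nR)}da\le\frac{2nR}{a_0}e^{-a_0^2/(4nR)}\le\frac{8n^2R^2}{a_0^3}=\frac{As^3}{2R}\le\frac s2 .$$
This gives $\mathbb E\xi(v)\le-s/(2k)$.

**The maximum.** Let $f_v(x)$ count the units of $x$ at this service whose stamps lie in $K$ and are at most $v$. Put $X_v=\sum_xf_v(x)-\int f_v\,dx$. Then
$$k\max_{I\subseteq K}\xi(I)\le2\max_v|X_v|+\sum_{v\in K}\omega(v).$$

Subtracting an independent copy bounds $\mathbb E\max_v|X_v|$ by $\mathbb E\max_v|\sum_j\epsilon_jf_v(x_j)|$. Here $(x_j)$ is Poisson with twice the intensity, and the $\epsilon_j$ are independent signs.

Condition on $(x_j)$, and put $V(v)=\sum_jf_v(x_j)^2$ and $V=\max_vV(v)$. Since $f_v$ is nonnegative and nondecreasing in $v$,
$$\sum_j\big(f_v(x_j)-f_{v'}(x_j)\big)^2\le|V(v)-V(v')|.$$
So the vectors $(f_v(x_j))_j$, which include $0$, can be covered by $1+V/\rho^2$ Euclidean balls of radius $\rho$. Dudley's inequality [19] bounds the expected maximum of a Rademacher process by a constant times the integral of the square root of the log covering number. Here that is at most $C\sqrt V$.

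Finally $\mathbb EV\le2bR\ell$, so
$$\mathbb E\max_{I\subseteq K}\xi(I)\le C\sqrt{b\ell/k}+\frac{s\ell}{2k}\le Cb/s.\qquad∎$$

## Appendix C. Proof of Lemma 3

### C.1. A concentration inequality

We use a standard inequality (cf. [20]). Suppose $\Phi$ depends on finitely many independent Poisson counts, and adding a point $x$ changes it by at most $\varphi(x)\le1/\beta$. Then
$$\ln\mathbb Ee^{\beta\Phi}\le\beta\,\mathbb E\Phi+\beta^2\int\varphi(x)^2dx. \tag{C.1}$$

To prove it, approximate each count by a sum of independent Bernoulli variables and expose them one at a time. Each martingale increment has the form $a(Y-p)$, where $Y$ is Bernoulli with mean $p$ and $a$ is predictable with $|a|\le\varphi(x)$. Its conditional exponential moment is at most $\exp(p(e^{\beta a}-1-\beta a))\le\exp(p\beta^2\varphi(x)^2)$. Multiply these bounds and pass to the limit. The means converge because $\Phi$ is Lipschitz, and Fatou's lemma applies to the left side.

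The intervals of a delay sequence are disjoint. So by (B.1) and (3), adding a request changes $\Xi(v)$ by at most $2nb/k_{\min}\le1/\beta$. This proves the second claim of Lemma 3.

### C.2. One pattern of delay sequences

Assign each integer $u\le l_0$ to cell $\lfloor(l_0-u)/\ell\rfloor$. The *pattern* of a delay sequence is the list $(i_j,p_j,q_j)_{j\le J}$, where
$$p_j=\mathrm{cell}(r_j)-\mathrm{cell}(l_{j-1}),\qquad q_j=\mathrm{cell}(l_j)-\mathrm{cell}(r_j).$$
Since $g_j\ge\max\{\theta/2,(p_j-1)^+\ell\}$,
$$g_j/2\ge\theta/8+(p_j-1)^+\ell/4. \tag{C.2}$$

Fix a pattern that occurs. Let $\Phi$ be the maximum of $\sum_j\xi_{i_j}((l_j,r_j])$ over its sequences. Let $K_j$ be the union of the $q_j+1$ cells from $\mathrm{cell}(r_j)$ to $\mathrm{cell}(l_j)$.

**Mean of $\Phi$.** The interval $(l_j,r_j]$ consists of the $(q_j-1)^+$ inner cells of $K_j$ and at most two subintervals of its end cells. By Lemma 2 and $s\ell/k_{\min}\le b/s$,
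$$\beta\,\mathbb E\Phi\le\sum_j\Big[C-\frac{\beta s(q_j+1)\ell}{2k_{i_j}}\Big]. \tag{C.3}$$

**Fluctuations of $\Phi$.** Let $U_i=\bigcup_{j:i_j=i}K_j$. In (C.1) we may take $\varphi(x)=\sum_iw_i(x;U_i)/k_i\le1/\beta$. By Cauchy–Schwarz,
$$\varphi(x)^2\le\Big(\sum_iw_i(x;U_i)\Big)\sum_j\frac{w_{i_j}(x;K_j)}{k_{i_j}^2}.$$

All contributions of $x$ lie in an interval of length at most $B=2n(b+\theta)$. If this interval meets only one $K_j$, the first factor is at most $2b$. Otherwise the first factor is at most $2nb$. In that case the contributions of $x$ to any $K_j$ lie within $\ell+B$ of an end of $K_j$, because no other $K_{j'}$ meets the inner cells of $K_j$. Hence (B.1) gives
$$\int\varphi^2dx\le\sum_j\frac{4b(q_j+1)\ell+8nb(\ell+B)}{k_{i_j}}.$$

We have $4b\beta^2=\beta s/4$. By (3) and the definition of $\ell$,
$$\frac{8nb\beta^2(\ell+B)}{k_{\min}}\le\frac1{32}+\frac{n^2s^2}{16k_{\min}}\Big(1+\frac\theta b\Big)\le1+\frac{\beta\theta}{16}.$$
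Therefore
$$\beta^2\int\varphi^2dx\le\sum_j\Big[\frac{\beta s(q_j+1)\ell}{4k_{i_j}}+1+\frac{\beta\theta}{16}\Big]. \tag{C.4}$$

### C.3. Summing over patterns

Since $\ell\ge k_{\min}b/(2ns^2)$, (3) gives $\beta\ell/4\ge1$ and $\beta s\ell/(4k_{\max})\ge1/(256n\chi)$. Combining (C.1)–(C.4), a pattern contributes at most
$$\prod_{j=1}^J\exp\Big(C-\frac{\beta\theta}{16}-(p_j-1)^+-\frac{q_j+1}{256n\chi}\Big)$$
to $\mathbb Ee^{\beta\Xi(v)}$.

The sum of one factor over $(i_j,p_j,q_j)$ is at most $Cdn\chi\,e^{-\beta\theta/16}$. By (1), this is at most $1/4$ for $C_1$ large enough. Thus $\mathbb Ee^{\beta\Xi(v)}\le\sum_{J\ge1}4^{-J}=1/3$. ∎

## Appendix D. Proof of Theorem 2

Take $c_0\le1$. We may assume that the limit superior is below $Hb\ln D$. Then for all large $T$, the expected total latency of the requests arriving by slot $T$ is at most $\lambda TQ$, where $Q=Hb(1+\ln D)$. In particular, every request finishes almost surely.

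Fix a stage. Let $t_r$ be the slot in which request $r$ *enters* it, that is, in which its calls there become ready. Let $b+\Delta_r$ be the number of slots that $r$ spends in the stage. The excess latency of $r$ is the sum of the $\Delta_r$ over the $H$ stages, so it suffices to bound the mean of $\Delta_r$ from below.

Let $X_{r,i}$ indicate that $r$ calls service $i\in\{1,\dots,D\}$ of the stage. List the requests by entry slot, breaking ties by identifier. By non-clairvoyance, each vector $X_r$ may be drawn when $r$ enters, independently of everything before.

### D.1. A capacity inequality

In this appendix, $h\ge4b$ denotes an even window length, chosen below. Put $\psi(u)=\min\{b,u^+\}$, and define
$$w_t(r)=\psi(t-t_r+1)-\psi(t-h-t_r+1),$$
$$v_t(r)=\psi(t-t_r+1)-\psi(t-\Delta_r-t_r+1).$$
Both are nonnegative, with $\sum_tw_t(r)=bh$ and $\sum_tv_t(r)=b\Delta_r$.

A call of $r$ in this stage has received at most $\psi(t-h-t_r+1)$ units by slot $t-h$, and at least $\psi(t-\Delta_r-t_r+1)$ by slot $t$. So it receives at least $w_t(r)-v_t(r)$ units in $(t-h,t]$. Service $i$ has at most $\lambda b/2+s$ pods. Hence for every $i\in\{1,\dots,D\}$,
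$$\sum_rv_t(r)\ge Z_i(t)+\frac12\sum_rw_t(r)-\Big(\frac{\lambda b}2+s\Big)h, \tag{D.1}$$
where $Z_i(t)=\sum_r(X_{r,i}-\tfrac12)w_t(r)$.

### D.2. An overloaded service in each window

Fix $t\ge h$. Call the first $n_0=\lfloor\lambda h/4\rfloor$ requests entering after slot $t-h$ *selected*. Let $i^*$ maximize $\sum_{r\text{ selected}}X_{r,i}$, with ties broken by index.

Requests before the selected ones contribute zero to $\mathbb EZ_{i^*}(t)$, because their contribution to each $Z_i(t)$ has mean zero and is independent of $i^*$. Later requests contribute zero because their vectors are drawn after $i^*$ is determined.

Let $F_t$ count the selected requests with $w_t(r)<b$. For each $i$, the martingale sum $\sum_{r\text{ selected}}(b-w_t(r))(X_{r,i}-\frac12)$ has second moment at most $b^2\mathbb EF_t/4$. Therefore
$$\mathbb EZ_{i^*}(t)\ge b\,\mathbb E\max_i\sum_{r\text{ selected}}\big(X_{r,i}-\tfrac12\big)-\frac b2\sqrt{D\,\mathbb EF_t}. \tag{D.2}$$
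The expected maximum of $D\ge2$ independent standard Gaussians is at least a constant times $\sqrt{\ln D}$. By the central limit theorem and uniform integrability, the first term in (D.2) is at least $2c_1b\sqrt{\lambda h\ln D}$ once $\lambda h$ is large.

Requests entering in $(t-h,t-b+1]$ have $w_t(r)=b$ and are selected first. They include every request that arrives in $(t-h,t-h/2]$ and has latency at most $h/2-b$. The number of arrivals in that interval is Poisson with mean $\lambda h/2$, so its expected shortfall below $n_0$ is at most $\sqrt{\lambda h}$. Markov's inequality for the latencies then gives, for large $T$,
$$\frac1T\sum_{t=h}^T\mathbb EF_t\le\sqrt{\lambda h}+\frac h2\cdot\frac{\lambda Q}{h/2-b}\le\sqrt{\lambda h}+2\lambda Q.$$
This is $o(\lambda h)$ as $\lambda,h\to\infty$. By (D.2) and Jensen's inequality, for large $\lambda$ and $h$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=h}^T\mathbb EZ_{i^*}(t)\ge c_1b\sqrt{\lambda h\ln D}.$$

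### D.3. Summing over windows

In expectation, only $O(\sqrt T)$ requests arriving by slot $T$ have latency above $\sqrt T$. So the expected number entering by slot $T-h-b$ is $\lambda T-o(T)$, and
$$\mathbb E\sum_{t=h}^T\sum_rw_t(r)\ge\lambda bhT-o(T).$$
Sum (D.1) over $h\le t\le T$, using each window's own $i^*$. This gives
$$\liminf_{T\to\infty}\frac bT\,\mathbb E\sum_{r\text{ arriving by }T}\Delta_r\ \ge\ c_1b\sqrt{\lambda h\ln D}-sh.$$

Take $h$ to be an even integer nearest to $c_1^2b^2\lambda\ln D/(4s^2)$, which tends to infinity with $\lambda$. For large $\lambda$, the right side is at least $c_1^2b^2\lambda\ln D/(5s)$. Dividing by $\lambda b$ and adding over the $H$ stages proves the theorem. ∎
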